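\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Bounds on Robust Certificates\\ for Linear Classifiers in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We settle the planar case of the certificate-size problem for halfspaces
raised by Blum, Hanneke, Pabbaraju and Saless. A $b$-robust certificate for a
prediction is a subsample on which every hypothesis that predicts otherwise
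makes more than $b$ mistakes. For linear classifiers in the plane, the known
bounds on its worst-case size were linear from below and quadratic from above.
We prove that the answer is $\Theta(b\log b)$. More precisely, if the best
classifier makes at most $c\le b$ training errors, the worst-case size is
$\Theta(b+c\log c)$. Certificates of linear size are therefore guaranteed
exactly when $c=O(b/\log b)$. The lower bound comes from a recursive
arrangement of lines in which the costs of successive levels cancel. The upper
bound is a halving argument on a convex polygon. The same order $k\log k$
governs the number of examples that some empirical risk minimizer
misclassifies when the optimal error is $k$. It is also the order of the
largest minimal positively $k$-spanning configuration in $\R^3$, so the linear
bound conjectured by Marcus fails already in dimension three.
\end{abstract}

\section{Introduction}\label{sec:intro}

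Training sets can be poisoned, and a user who receives a prediction may want
evidence for it that survives a bounded number of corrupted examples
\citep{BBHS22}.

How many training examples must this evidence contain? \citet{BHPS25}
formalized the question. Suppose that the target lies in a known class and
that at most $b$ examples are corrupted. A subsample then proves that a test
point $x_0$ has label $y_0$ if every hypothesis with at most $b$ mistakes on
the subsample predicts $y_0$ at $x_0$. They call such a subsample a
\emph{$b$-robust certificate}. They show that the worst-case size of a
shortest certificate is $s_b-1$, where $s_b$ is the \emph{$b$-robust hollow
star number} of the class, and they pose the problem
\begin{quote}\itshape
to chart out the $b$-robust hollow star for natural classes.
\end{quote}
Their main unresolved example is the class of halfspaces. For fixed $b$ and
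growing dimension, a construction of \citet{BP90} shows that certificates must
be long. That construction does not determine the dependence on $b$ in a fixed
dimension.

This paper determines that dependence in the plane. Three examples suffice
when $b=0$, so one might expect $3(b+1)$ to suffice in general. We show that no
linear bound holds. Write $C(b,c)$ for the worst-case size of a shortest
$b$-robust certificate, over planar datasets on which some halfplane makes at
most $c\le b$ mistakes. Thus $s_b=C(b,b)+1$. Logarithms are binary, and an
expression $x\log(ax)$ is read as $0$ at $x=0$.

\paragraph{Contributions.} All implied constants are absolute.
\begin{list}{}{\setlength{\leftmargin}{0pt}\setlength{\itemsep}{2pt}}
\item \textbf{Certificate size} (Theorem~\ref{thm:main}):
  $C(b,c)=\Theta(b+1+c\log c)$ for all $0\le c\le b$. In particular,
  halfplanes have $s_b=\Theta(b\log b)$.
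\item \textbf{A superlinear construction} (Theorem~\ref{thm:lower}): for
  every $k$, there is a family of halfplanes that covers the plane $k$ times
  and has $\Omega(k\log k)$ indispensable members. This is the main technical
  result.
\item \textbf{An error-dependent upper bound} (Theorem~\ref{thm:upper}): the
  logarithm multiplies only the number $c$ of errors present in the data. The
  bound holds for every inclusion-minimal certificate, so greedy deletion
  achieves it.
\item \textbf{Consequences} (Section~\ref{sec:further}): tight bounds for
  homogeneous halfspaces in $\R^3$, for the disagreement among empirical risk
  minimizers, and for three tolerance problems in convex geometry.
\end{list}
Table~\ref{tab:regimes} lists the regimes.

\begin{table}[ht]
\caption{Worst-case certificate size for halfplanes
(Theorem~\ref{thm:main}). For $c=b$, the previous bounds were $3(b+1)$ and
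$O(b^2)$.}
\label{tab:regimes}
\begin{center}
\begin{tabular}{ll}
\textbf{training errors $c$} & \textbf{$C(b,c)$}\\ \hline \\[-8pt]
$c=0$ & $3(b+1)$\\
$c=o(b/\log b)$ & $(3+o(1))\,b$\\
$b/\log b\le c\le b$ & $\Theta(c\log c)$\\
$c=b$ & $\Theta(b\log b)$
\end{tabular}
\end{center}
\end{table}

\paragraph{Techniques.} The classifiers that contradict the prediction form a
plane. Each example rules out a halfplane of them, so a certificate is a
$(b+1)$-fold cover by halfplanes. For the upper bound we take the convex hull
of points covered exactly $b+1$ times and compare each vertex with a point on
a chord. This gives a divide-and-conquer recurrence.

For the lower bound, a dyadic arrangement uses $m$ lower halfplanes to make
$\Omega(m\log m)$ upper halfplanes indispensable. It also needs
$\Omega(m\log m)$ vertical halfplanes, which raise the multiplicity of the
cover so much that nothing is gained. The vertical halfplanes, however, enter
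only through a step function, and they are needed only where it jumps. We
insert flattened copies of a smaller arrangement so that half of their jumps
cancel against jumps of the dyadic arrangement
(Theorem~\ref{thm:amplify}). Repeating this makes the vertical cost negligible.

\subsection{Related work}

\emph{Certificates and tolerance theorems.} The case $b=0$ is governed by the
hollow star number of \citet{BHMZ20}. \citet[Section~3]{BHPS25} prove
$s_b\ge(b+1)(s_0-1)+1$, which gives $C(b,b)\ge3(b+1)$. The tolerance Helly
theorem of \citet{MO11}, combined with the bound of \citet{Tuza89} on
Erd\H{o}s--Gallai numbers, gives $C(b,b)=O(b^2)$ through
Lemma~\ref{lem:dictionary}. The lower bound of \citet{BP90} has order
$d^{b+1}$ for fixed $b$ and dimension $d\to\infty$. Our case $c=0$ is
essentially their Carath\'eodory problem in the plane, and we claim no novelty
for it. \citet{Marcus81,Marcus84} asked for the largest minimal positively
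$k$-spanning configuration in $\R^d$ and conjectured the value $2kd$.
Counterexamples in high dimension are described by \citet{WZ09}. We know of no
earlier superlinear lower bound for any of the low-dimensional problems
treated here.

\emph{Methods.} Several ingredients of the construction are familiar.
Exponentially spaced coordinates make lines behave like piecewise linear
objects, as in the stretched grids of \citet{BMN11}. Dyadic families produce a
logarithmic factor in the $\varepsilon$-net lower bounds of \citet{PT13}.
\citet{WS88} insert flattened copies of a configuration into a larger one to
obtain superlinear lower envelopes. Our proofs do not rely on the theorems of
these papers.

\paragraph{Organization.} Sections~\ref{sec:setup}--\ref{sec:further} state
the results, with short proofs or sketches. The remaining proofs are in
Appendices~\ref{app:setup}--\ref{app:further}.

\section{Multiple covers and proof architecture}\label{sec:setup}

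A dataset $S$ is a finite list of examples $(x,y)\in\R^2\times\{-1,+1\}$,
which may repeat. For $w\in\R^2$ and $\theta\in\R$, the classifier
$h_{w,\theta}$ predicts $+1$ at $x$ if $\ip wx\ge\theta$, and $-1$ otherwise.
Let $\opt(S)$ be the least number of mistakes that a classifier makes on $S$.
We call $S$ a \emph{$b$-robust certificate} for $(x_0,y_0)$ if $\opt(S)\le b$
and every classifier with at most $b$ mistakes on $S$ predicts $y_0$ at $x_0$.
For integers $0\le c\le b$, set
\[
  C(b,c)=\sup\ \min\bigl\{|S'|:\ S'\subseteq S\text{ is a $b$-robust
  certificate for }(x_0,y_0)\bigr\}.
\]
The supremum runs over all $(x_0,y_0)$ and all $b$-robust certificates $S$ for
it with $\opt(S)\le c$.

Unless stated otherwise, a \emph{halfplane} may be open, closed, empty or all
of $\R^2$. In each case both the set and its complement are convex. Families
are finite and are counted with multiplicity.

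\begin{definition}[Covers and essential members]\label{def:cover}
The \emph{depth} of a point in a family $\cF$ of halfplanes is the number of
members containing it. The family is a \emph{$k$-fold cover} if every point
has depth at least $k$. A point of depth exactly $k$ is then \emph{tight}, and
a member is \emph{essential} if it contains a tight point.
\end{definition}

An essential member belongs to every $k$-fold subcover. Conversely, every
member of an inclusion-minimal $k$-fold cover is essential in that cover.

Take the test pair $(0,+1)$. Up to positive scaling, the classifiers that
contradict it are the $h_{w,1}$ with $w\in\R^2$. The set of $w$ for which
$h_{w,1}$ errs on a given example is
\begin{equation}\label{eq:mistake}
  H(x,+1)=\{w:\ip wx<1\},\qquad H(x,-1)=\{w:\ip wx\ge1\}.
\end{equation}

\begin{lemma}[Dictionary]\label{lem:dictionary}
In the definition of $C(b,c)$ one may fix $(x_0,y_0)=(0,+1)$. A dataset $S$
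with $\opt(S)\le b$ is a $b$-robust certificate for this pair if and only if
its sets \eqref{eq:mistake} form a $(b+1)$-fold cover. In that case some point
lies in all but $\opt(S)$ of these sets.
\end{lemma}

The next lemma lets us ignore the difference between open and closed
halfplanes in lower bounds.

\begin{lemma}[Thickening]\label{lem:thicken}
Let $\cF$ be a $k$-fold cover by closed halfplanes bounded by lines, and let
$P\subset\R^2$ be finite. Move each boundary line outward by a sufficiently
small positive distance. Then no point of $P$ lies on a boundary. Whether each
new member is taken open or closed, the result is a $k$-fold cover in which
every point of $P$ lies in the same members as before.
\end{lemma}

\paragraph{Proof routes.} The upper bound uses Lemma~\ref{lem:chain} and
Theorem~\ref{thm:upper}. The lower bound uses Lemma~\ref{lem:gadgetcover} and
Theorems~\ref{thm:amplify} and~\ref{thm:lower}. The two routes are
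independent, and they meet in Theorem~\ref{thm:main}.

\section{The upper bound}\label{sec:upper}

Put $\Lambda(x)=x\log(2x)$ for integers $x\ge0$.

\begin{lemma}[Chain lemma]\label{lem:chain}
Let $\cF$ be a $k$-fold cover and let $\cR\subseteq\cF$. Let
$p_0,\dots,p_M$, with $M\ge1$, be distinct consecutive vertices of a convex
polygon, all tight. Suppose that for all $u<i<v$ there is a point
$q\in[p_u,p_v]$ such that every member containing $q$ but not $p_i$ belongs to
$\cR$. Then at most $\Lambda(2|\cR|)$ members contain some $p_i$ but neither
$p_0$ nor $p_M$.
\end{lemma}

\begin{proof}[Proof sketch]
Since $p_i$ is tight, passing from $p_i$ to $q$ gains at least as many members
as it loses. Every member containing $p_i$ but neither $p_u$ nor $p_v$ is
lost. Every gained member lies in $\cR$, and its boundary crosses the chain
between $p_u$ and $p_v$. There are at most $2|\cR|$ such crossings in all. We
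split the chain at their median and recurse.
\end{proof}

\begin{theorem}[Counting essential members]\label{thm:upper}
Let $\cF$ be a $k$-fold cover, $k\ge1$.
\begin{enumerate}
\item[(a)] It has at most $2k\log(8k)$ essential members.
\item[(b)] If some point lies in all but at most $c$ members, then it has at
most $c+\max\{3k,\ 2k+2c\log(4c)\}$ essential members.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Choose a tight point in each essential member and take the convex hull. For
(a), the chain consists of all its vertices, and $\cR$ consists of the members
containing $p_0$. For (b), the chain is the part of the boundary visible from
the given point, and $\cR$ consists of the members missing that point. If the
point is inside the hull, Carath\'eodory's theorem applies directly. See
Appendix~\ref{app:upper}.
\end{proof}

\section{Gadgets and cancellation of jumps}\label{sec:gadgets}

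We build the covers in coordinates $(s,z)\in\R^2$. A \emph{curve} is a
function $\varphi(s)=\alpha e^s+\alpha'e^{-s}$ with $\alpha,\alpha'\in\R$.
Curves form a vector space that is invariant under translation of $s$. The
substitution
\begin{equation}\label{eq:chart}
  X=e^{2s},\qquad Y=ze^s
\end{equation}
maps $\R^2$ bijectively onto $\{X>0\}$ and sends the graph of $\varphi$ into
the line $Y=\alpha X+\alpha'$.

\begin{definition}[Gadget]\label{def:gadget}
A \emph{gadget with margin $K\ge1$} consists of finite multisets of \emph{red}
and \emph{blue} curves, two equally large finite multisets of reals called
\emph{starts} and \emph{ends}, and a finite set of \emph{witnesses} in $\R^2$.
Starts and ends together are \emph{breakpoints}. The \emph{demand} and the
\emph{supply} are
\begin{align*}
  D(s,z)&=\#\{\varphi\text{ red}:\varphi(s)<z\}
         -\#\{\varphi\text{ blue}:\varphi(s)\le z\},\\
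  V(s)&=\#\{\text{starts}\le s\}-\#\{\text{ends}<s\}.
\end{align*}
They must satisfy two conditions.
\begin{enumerate}
\item[(G1)] $D(s,z)\le V(s)$ for all $(s,z)\in\R^2$.
\item[(G2)] At each witness $(s,z)$ equality holds, and $s$ is at distance
more than $K$ from every breakpoint.
\end{enumerate}
A blue curve $\varphi$ is \emph{marked} if $\varphi(s)\le z$ for some witness
$(s,z)$. A triple $(\delta,m,n)$ is \emph{feasible} if, for every $K\ge1$,
there is a gadget with margin $K$ that has $\delta$ starts, $m$ red curves and
at least $n$ marked blue curves.
\end{definition}

The triple $(1,0,0)$ is feasible: take one start and one end at $0$, and
nothing else.

\begin{lemma}[From gadgets to covers]\label{lem:gadgetcover}
Let $(\delta,m,n)$ be feasible and put $k=\delta+m$. There is a $k$-fold cover
by closed halfplanes bounded by lines that has at least $n$ essential members.
Some point lies in all but at most $3k$ of its members.
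\end{lemma}

\begin{proof}
Take $\{Y\ge\alpha X+\alpha'\}$ for each blue curve and
$\{Y\le\alpha X+\alpha'\}$ for each red curve. Take $\{X\ge e^{2l}\}$ for each
start $l$ and $\{X\le e^{2r}\}$ for each end $r$. Add $k$ copies of
$\{X\le0\}$. The image of $(s,z)$ under \eqref{eq:chart} has depth
$m+\delta+V(s)-D(s,z)$. This is at least $k$, with equality at witnesses, so
marked blue curves give essential members. For large $Y$ the point $(1,Y)$
lies in every blue halfplane. There are $m+2\delta+k\le3k$ other members.
\end{proof}

We therefore want both $m/n$ and $\delta/n$ to be small. For large $T$, the
next theorem nearly halves $\delta/n$ and increases $m/n$ only slightly.

\begin{theorem}[Amplification]\label{thm:amplify}
If $(\delta,m,n)$ is feasible and $\delta\ge1$, then for every integer $T\ge1$
so is
\[
  2^{T-1}\bigl((T+2)\delta,\ \ 4\delta+2Tm,\ \ T\delta+2Tn\bigr).
\]
\end{theorem}

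\begin{proof}[Proof sketch]
Place the $2^T$ leaves of a binary tree on the $s$-axis and give each leaf
$2\delta$ red curves. On each side of a node of height $t$, place the given
gadget with multiplicity $2^{t-1}$. Match the starts $l$ of the left copy with
the ends $r$ of the right copy. Replace each matched pair by one blue curve,
which stays below the node's red curves on $[l,r]$ and rises quickly outside
it. At any $s$, the blue curves with $l\le s\le r$ belong to ancestors of a
single leaf. They can be charged to distinct red curves in the sibling
subtrees, so each lowers the required supply by one on $[l,r]$. This cancels
the jumps at $l$ and $r$. All marked curves of the copies survive, but only
half of their breakpoints remain. The details are in
Appendix~\ref{app:amplify}.
\end{proof}

\section{The lower bound and the main theorem}\label{sec:lower}

\begin{theorem}[Superlinear covers]\label{thm:lower}
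For every $k\ge1$ there is a $k$-fold cover by closed halfplanes bounded by
lines that has at least $(k\log k)/14000$ essential members. Some point lies
in all but at most $3k$ of its members.
\end{theorem}

\begin{proof}
For $k<2^{36}$, take $k$ copies each of $\{X\le0\}$ and $\{X\ge0\}$. All $2k$
members are essential.

Otherwise let $L=\lfloor(\log k)/18\rfloor\ge2$. Theorem~\ref{thm:amplify},
applied to $(1,0,0)$ with $T=L$, gives the feasible triple
$(\delta_0,m_0,n_0)=2^{L-1}(L+2,4,L)$. For $j=1,\dots,L$, obtain
$(\delta_j,m_j,n_j)$ by applying it again with $T_j=6+\lfloor L/j^2\rfloor$.
Then
\[
  \frac{\delta_j}{n_j}\le\frac{T_j+2}{2T_j}\cdot\frac{\delta_{j-1}}{n_{j-1}}
  \le\frac23\cdot\frac{\delta_{j-1}}{n_{j-1}},
  \qquad
  \frac{m_j}{n_j}\le\frac{m_{j-1}}{n_{j-1}}
  +\frac2{T_j}\cdot\frac{\delta_{j-1}}{n_{j-1}} .
\]
We have $\delta_0/n_0\le2$, $m_0/n_0=4/L$ and $T_j\ge L/j^2$. Hence
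\[
  \frac{\delta_L}{n_L}\le2\Bigl(\frac23\Bigr)^{L}\le\frac2L,
  \qquad
  \frac{m_L}{n_L}\le\frac4L+\frac4L\sum_{j\ge1}j^2\Bigl(\frac23\Bigr)^{j-1}
  =\frac{184}L .
\]
Writing $k_j=\delta_j+m_j$, we get $n_L\ge Lk_L/186$.

Next, $k_0=2^{L-1}(L+6)\le4^L$. Since $T_j\ge6$, also
$k_j\le T_j2^{T_j}k_{j-1}\le4^{T_j}k_{j-1}$. As $\sum_{j=1}^LT_j\le8L$, it
follows that $k_L\le2^{18L}\le k$.

Repeat every curve and breakpoint $\lfloor k/k_L\rfloor\ge k/(2k_L)$ times.
Then add coincident start--end pairs far from the witnesses until
$\delta+m=k$. Both operations preserve (G1) and (G2). The resulting triple has
$n\ge kL/372$, and $L\ge(\log k)/36$. Lemma~\ref{lem:gadgetcover} finishes the
proof.
\end{proof}

\begin{theorem}[Certificate size]\label{thm:main}
There is an absolute constant $\gamma>0$ such that, for all $0\le c\le b$,
\[
  \max\bigl\{3(b+1),\ \gamma c\log c\bigr\}\ \le\ C(b,c)\ \le\
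  c+\max\bigl\{3(b+1),\ 2(b+1)+2c\log(4c)\bigr\}.
\]
In particular, the $b$-robust hollow star number of halfplanes is
$\Theta(b\log b)$ as $b\to\infty$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} An inclusion-minimal certificate $S'\subseteq S$ has
$\opt(S')\le c$. By Lemma~\ref{lem:dictionary} it gives a minimal
$(b+1)$-fold cover, with a point lying in all but at most $c$ members. Every
member is essential, so Theorem~\ref{thm:upper}(b) bounds $|S'|$.

\emph{Lower bound.} Take a triangle with $0$ in its interior, and $b+1$
positive copies of each vertex. This dataset has $\opt=0$ and certifies
$(0,+1)$. For each vertex, some classifier is negative at $0$ and at that
vertex, and positive at the other two. Hence no example can be deleted, and
$C(b,c)\ge3(b+1)$. For $\gamma\le1$ this also settles the case $c<6$.

For $c\ge6$, take the cover of Theorem~\ref{thm:lower} with
$k=\lfloor c/3\rfloor\ge2$. Translate it so that the origin lies in all but at
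most $3k\le c$ members. Apply Lemma~\ref{lem:thicken}, with $P$ consisting of
the origin and one tight point from each essential member. Take the members
containing the origin open and the others closed. They then have the forms
$H(x,+1)$ and $H(x,-1)$ of \eqref{eq:mistake}, respectively. This defines a
dataset with at most $c$ negative examples.

Add $b+1-k$ copies of $(0,+1)$, whose mistake set is the whole plane. The
result has $\opt\le c$, because a classifier can label all of its points $+1$.
Its mistake sets form a $(b+1)$-fold cover with at least $(k\log k)/14000$
essential members. Every certificate contained in it includes all of them.
\end{proof}

\section{Further results}\label{sec:further}

In each problem below, the parameter space is covered, up to positive scaling,
by at most six affine planes. Theorem~\ref{thm:upper}(a) applies to each
plane, and Theorem~\ref{thm:lower} gives the matching example. The proofs are
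in Appendix~\ref{app:further}.

\subsection{Homogeneous halfspaces}

\citet{BHPS25} phrase their halfspace examples for classifiers through the
origin. These predict $+1$ at $x$ if and only if $\ip wx\ge0$.

\begin{corollary}\label{cor:homogeneous}
The $b$-robust hollow star number of homogeneous halfspaces is $\Theta(b)$ in
$\R^2$ and $\Theta(b\log b)$ in $\R^3$.
\end{corollary}

\subsection{Disagreement among empirical risk minimizers}

Equally accurate classifiers may err on different examples, a phenomenon
studied as predictive multiplicity by \citet{MCU20}. In the plane we can
determine its worst-case extent.

\begin{corollary}\label{cor:erm}
Let $k\ge2$. Over planar datasets $S$ with $\opt(S)=k$, the largest possible
number of examples misclassified by at least one optimal halfplane is
$\Theta(k\log k)$.
\end{corollary}

\subsection{Tolerance theorems}

Say that a finite family has a property \emph{$k$-robustly} if the property
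holds after any deletion of at most $k-1$ members.

\begin{corollary}\label{cor:geometry}
Let $k\ge2$. For each of the following properties, the largest size of an
inclusion-minimal family that has it $k$-robustly is $\Theta(k\log k)$:
\begin{enumerate}
\item[(i)] vectors in $\R^3$ positively span $\R^3$;
\item[(ii)] points in $\R^3$ have the origin in their convex hull;
\item[(iii)] closed halfplanes in $\R^2$ have empty intersection.
\end{enumerate}
\end{corollary}

Part (i) answers Marcus's question in $\R^3$ up to a constant factor. The
conjectured value there was $6k$. Part (iii) shows that the tolerance Helly
number of planar convex sets is $\Omega(k\log k)$.

\section{Discussion and open problems}\label{sec:discussion}

The two terms of $b+c\log c$ have different causes. The first is the
redundancy needed to withstand $b$ corruptions. The second appears because a
competing classifier can gain by fitting the $c$ examples that the best
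classifier gets wrong. The certificate must offset this gain for groups of
such examples at every dyadic scale. Our results are worst-case statements
about affine classifiers in $\R^2$ and homogeneous classifiers in $\R^3$. They
give no tight bound in higher dimensions, and we have not optimized the
constants.

\paragraph{Open problems.}
(1)~\emph{The leading constant.} Does $C(b,b)/(b\log b)$ converge, and to what
value?
(2)~\emph{Bounded precision.} Our examples use widely separated scales. Does
the logarithm persist on an integer grid of side polynomial in $b$?
(3)~\emph{Small budgets.} What is the least $b$ with $C(b,b)>3(b+1)$?

\subsection{Conclusion}

Robust certificates for planar linear classifiers have worst-case size
$\Theta(b\log b)$. The size drops to $\Theta(b+c\log c)$ when the data contain
only $c$ errors. This closes the planar case of the gap left by
\citet{BHPS25}.

\appendix

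\section{Proofs for Section~\ref{sec:setup}}\label{app:setup}

\begin{proof}[Proof of Lemma~\ref{lem:dictionary}]
On a finite point set, decreasing $\theta$ slightly preserves all predictions
of $h_{w,\theta}$ and moves its boundary off the set. After this,
$h_{-w,-\theta}$ makes the opposite predictions. The labelings of a finite set
are thus closed under negation. Flipping all labels and translating, we may
assume $(x_0,y_0)=(0,+1)$.

We have $h_{w,\theta}(0)=-1$ exactly when $\theta>0$, and then we can rescale
to $\theta=1$. The number of mistakes of $h_{w,1}$ is the depth of $w$ in the
sets \eqref{eq:mistake}. This proves the equivalence.

If $S$ is a certificate, an optimal classifier predicts $+1$ at $0$. Its
negation on the sample points and $0$ is therefore some $h_{w,1}$, which errs
on $|S|-\opt(S)$ examples. This $w$ is the required point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thicken}]
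The interior of each new member contains the old member, so no depth
decreases. A point of $P$ outside an old member is at positive distance from
it. For a small displacement it stays outside the closure of the new member.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We often use the following consequence of the convexity of complements: a
halfplane that meets the convex hull of a set contains a point of that set.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Four vertices of a convex polygon in cyclic order cannot alternate between a
halfplane $H$ and its complement, because their diagonals cross. Hence
membership in $H$ changes at most twice along $p_0,\dots,p_M$. In particular,
if $p_0,p_M\notin H$, then $I(H)=\{j:p_j\in H\}$ is an interval of integers.

Let $\mu_j$ be the number of $H\in\cR$ that miss $p_j$ and contain a neighbour
of $p_j$ in the chain. Then $\sum_j\mu_j\le2|\cR|$. For $u<v$, put
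$\mu(u,v)=\sum_{u<j<v}\mu_j$. Let $N(u,v)$ count the members $H$ with
$\varnothing\ne I(H)\subseteq\{u+1,\dots,v-1\}$.

Fix $u<i<v$ and the corresponding point $q$. A member counted by $N(u,v)$
misses $p_u$ and $p_v$, so it misses $q$. The depth of $q$ is at least $k$,
which is the depth of $p_i$. Hence the number of counted members containing
$p_i$ is at most the number of members containing $q$ but not $p_i$. Each of
the latter lies in $\cR$, contains $p_u$ or $p_v$, and misses $p_i$. It
therefore contributes to $\mu(u,v)$. Every other counted member has its
interval on one side of $i$. Thus
\begin{equation}\label{eq:recurrence}
  N(u,v)\le\mu(u,v)+N(u,i)+N(i,v).
\end{equation}

We show $N(u,v)\le\Lambda(\mu(u,v))$ by induction on $v-u$. For $v=u+1$ both
sides vanish. Otherwise write $\mu=\mu(u,v)$ and choose a weighted median $i$,
so that $\mu(u,i)\le\mu/2$ and $\mu(i,v)\le\mu/2$. If $\mu=0$, the right side
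of \eqref{eq:recurrence} is $0$ by induction. If $\mu\ge1$, it is at most
\[
  \mu+\bigl(\mu(u,i)+\mu(i,v)\bigr)\log\mu\le\Lambda(\mu).
\]
Taking $(u,v)=(0,M)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose a tight point in each essential member, and let $Q$ be the convex hull
of these points. Every essential member contains a vertex of $Q$, and every
vertex lies in exactly $k$ members. If $Q$ has at most two vertices, both
bounds follow. Assume that $Q$ is a polygon.

(a) List all vertices in cyclic order as $p_0,\dots,p_M$. Let $\cR$ consist of
the $k$ members containing $p_0$. For $u<i<v$, the segments $[p_0,p_i]$ and
$[p_u,p_v]$ share a point $q$, which is $p_0$ when $u=0$. A member containing
$q$ but not $p_i$ must contain $p_0$. So Lemma~\ref{lem:chain} applies. Adding
the members that contain $p_0$ or $p_M$ gives the bound
$2k+\Lambda(2k)=2k\log(8k)$.

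(b) Let $o$ be the given point, and let $\cR$ consist of the at most $c$
members missing it. If $o\in Q$, then $o$ lies in the convex hull of three
vertices. Every member containing $o$ contains one of them, so
$|\cF|\le3k+c$.

Suppose $o\notin Q$. Call an edge of $Q$ visible if $o$ lies strictly on the
outer side of its line. The visible edges form a path $p_0,\dots,p_M$. Seen
from $o$, its vertices appear in strict angular order within an angle less
than $\pi$. The path consists of the first points of $Q$ on the rays from $o$
that meet $Q$.

An essential member outside $\cR$ contains a segment from $o$ to $Q$. It
therefore meets the path and contains some $p_i$. For $u<i<v$, the ray from
$o$ through $p_i$ meets $[p_u,p_v]$ in a point $q$, and $p_i\in[o,q]$. A
member containing $q$ but not $p_i$ must then miss $o$.
Lemma~\ref{lem:chain} applies and gives at most $c+2k+\Lambda(2c)$ essential
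members.
\end{proof}

\section{Proof of Theorem~\ref{thm:amplify}}\label{app:amplify}

Fix $K\ge1$. We construct a gadget with margin $K$ and the stated counts. Each
of the following operations preserves (G1), (G2), the margin and the marked
curves:
\begin{itemize}
\item translating everything in $s$;
\item repeating every curve and breakpoint the same number of times;
\item adding a coincident start and end far from all witnesses;
\item adding a witness far to the right of all breakpoints and below all
curves, where $D=V=0$;
\item for a curve $\psi$ and $\varepsilon>0$, replacing each curve $\varphi$
by $\psi+\varepsilon\varphi$ and each witness $(s,z)$ by
$(s,\psi(s)+\varepsilon z)$.
\end{itemize}
We call the last operation \emph{flattening onto $\psi$}.

\subsection{The layout}

We define \emph{blocks} of heights $t=0,\dots,T$ on the $s$-axis. A block
consists of points, called \emph{leaves}, and closed intervals, called
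\emph{sites}. Each site carries a gadget. The \emph{span} of a block is the
smallest interval containing it, and $\lambda_t$ is the length of the span at
height $t$. A block of height $0$ is a single leaf.

For $t\ge1$, take two translates of the block of height $t-1$ whose spans are
at distance $\lambda_{t-1}+2$. These are the \emph{children}. Let $\sigma_t$
be the distance between the first and last of their $2^t$ leaves, and put
$K_t=K+\sigma_t$. Take a gadget for $(\delta,m,n)$ with margin $K_t$. Add a
witness to the right of all its breakpoints, and repeat its curves and
breakpoints $2^{t-1}$ times. Choose a bounded closed interval that contains
the abscissae of its witnesses and the closed $K_t$-neighbourhoods of its
breakpoints. Place one translate of this interval, with its gadget, at
distance $2$ to the left of the left child. Place another at distance $2$ to
the right of the right child. These are the \emph{left site} and the
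\emph{right site} of the block.

Consider the block of height $T$, with leaves $s_1<\dots<s_{2^T}$. It and its
sub-blocks have three properties.
\begin{enumerate}
\item[(L1)] Any two distinct leaves or sites are at distance at least $2$.
\item[(L2)] A leaf outside a block of height $t$ is at distance at least
$\lambda_t+2$ from its span. Hence, for $s$ in the span, every leaf nearest to
$s$ belongs to the block.
\item[(L3)] If $s$ lies in a site, it has a unique nearest leaf, and every
other leaf is farther from $s$ by at least $2$.
\end{enumerate}
Property (L1) holds by construction. For (L2), the outside leaf lies in the
sibling of the block or in the sibling of one of its ancestors, and
$\lambda_t$ increases with $t$. For (L3), let $s$ lie in the left or right
site of a block of height $t$. The leaves of that block lie on one side of $s$
and are at least $2$ apart. The nearest is within distance $\lambda_t$, and
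(L2) handles all outside leaves.

Put
\[
  F(s)=\max_je^{-|s-s_j|},\qquad
  g_i(s)=e^{s_i-s}+e^{s-s_{i+1}}\quad(0\le i\le2^T).
\]
Here $s_0=-\infty$ and $s_{2^T+1}=+\infty$, and the corresponding terms are
zero. The $i$-th \emph{gap} is the set of reals $s$ with
$s_i\le s\le s_{i+1}$. Each $g_i$ is a curve, and
\begin{equation}\label{eq:gap}
  F\le g_i\le2F\ \text{ on gap $i$},\qquad
  g_i\ge1\ \text{ off gap $i$},\qquad
  F\le e^{-2}\ \text{ on every site}.
\end{equation}
Let $[s_-,s_+]$ be the span of the whole layout, extended by $K+1$ on each
side.

\subsection{The frame}

The \emph{frame} consists of three kinds of new curves.

\paragraph{Red curves.} For each leaf $s_j$, take $\delta$ copies each of
$4e^{s-s_j}$ and $4e^{s_j-s}$.

\paragraph{Bridges.} Consider a block of height $t\ge1$ with first leaf $p$
and last leaf $q$. Match the $2^{t-1}\delta$ starts of its left site
arbitrarily with the $2^{t-1}\delta$ ends of its right site. For each matched
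pair $(l,r)$, take the blue curve
\[
  \tau(s)=e^{2l-q-s}+e^{s+p-2r}.
\]
We call $\tau$ a \emph{bridge}, and say that it is \emph{active} at $s$ if
$l\le s\le r$. Note that $l<p<q<r$. We claim that
\begin{align}
  \tau(s)&\le2e^{-|s-s_j|}
  &&\text{if $l\le s\le r$ and $s_j$ is a leaf of the block},
  \label{eq:low}\\
  \tau(s)&\ge e^2F(s)
  &&\text{if $s<l-K_t$ or $s>r+K_t$}.\label{eq:high}
\end{align}

For \eqref{eq:low}, the inequality $l\le s$ gives $2l-q-s\le s-q\le s-s_j$.
The inequality $2l-q\le p$ gives $2l-q-s\le s_j-s$. So the first term of
$\tau$ is at most $e^{-|s-s_j|}$. The second term is symmetric.

For \eqref{eq:high}, let $s<l-K_t$, and let $s_j$ be any leaf. If $s_j\ge p$,
then
\[
  2l-q-s=(s-p)+2(l-s)-\sigma_t\ge(s-p)+2\ge2-|s-s_j| .
\]
If $s_j<p$, let $a$ be the left end of the span of the block. Then
$l\ge a$ and $q\le a+\lambda_t$, so (L2) gives
$2l-q\ge a-\lambda_t\ge s_j+2$. Again $2l-q-s\ge2-|s-s_j|$. Maximizing over
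$j$ proves the bound. The case $s>r+K_t$ is symmetric.

\paragraph{Guards.} The \emph{guards} are the blue curves $2g_i$ for
$0\le i\le2^T$, together with $\sinh(s-s_-)$ and $\sinh(s_+-s)$. The
multiplicity of each guard is the total number of red frame curves and
bridges.

\medskip
Let $D_0$ be the demand of the frame curves. Let $A(s)$ be the number of
bridges active at $s$, and put
\[
  V_0(s)=(2^T-1)\,\delta\cdot\mathbf 1[s_-\le s\le s_+]-A(s).
\]

\begin{lemma}[Frame inequality]\label{lem:frame}
We have $D_0(s,z)\le V_0(s)$ for all $(s,z)$. Equality holds if $s$ is the
abscissa of a witness of a site in gap $i$ and $F(s)<z<2g_i(s)$. At such a
point every active bridge satisfies $\tau(s)<z$.
\end{lemma}

\begin{proof}
If some guard has value at most $z$ at $s$, its multiplicity gives
$D_0(s,z)\le-A(s)\le V_0(s)$. So assume that all guards exceed $z$.

If $s\notin[s_-,s_+]$, then one of the last two guards is negative, and hence
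$z<0$. All red frame curves are positive, so $D_0(s,z)\le0=V_0(s)$.

Now let $s\in[s_-,s_+]$ lie in gap $i$. Then $z<2g_i(s)\le4F(s)\le4$. Fix a
leaf $s_*$ nearest to $s$. At $s$, the red curves of a leaf $s_j$ take the
values $4e^{|s-s_j|}$ and $4e^{-|s-s_j|}$. The first value exceeds $z$. For
$s_j=s_*$ the second value is $4F(s)$, which also exceeds $z$. Thus only
$(2^T-1)\delta$ red curves can contribute to $D_0(s,z)$: the $\delta$ curves
with value $4e^{-|s-s_j|}$ for each $s_j\ne s_*$. Call them \emph{low}.

If a bridge is active at $s$, then $s$ lies in the span of its block. By (L2),
this block contains $s_*$. For each $t\ge1$, exactly one block of height $t$
contains $s_*$, and it has $2^{t-1}\delta$ bridges. Its child not containing
$s_*$ has $2^{t-1}\delta$ low curves. These children are disjoint for
different $t$. We can therefore assign to each active bridge its own low
curve, belonging to a leaf of its block. By \eqref{eq:low}, the bridge lies
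below that curve at $s$. Each such pair contributes at most $0$ to $D_0(s,z)$.
Hence $D_0(s,z)\le(2^T-1)\delta-A(s)=V_0(s)$.

Finally, let $(s,z)$ be as in the equality statement. By \eqref{eq:gap},
$z<2g_i(s)\le4e^{-2}<1$. Every other guard is at least $2$ at $s$, by
\eqref{eq:gap} and because $s$ is at distance at least $2$ from $s_\pm$. So no
guard contributes. By (L3), every low curve has value at most
$4e^{-2}F(s)<z$. Hence all low curves and all active bridges lie below $z$.

It remains to consider an inactive bridge, with pair $(l,r)$ and block height
$t$. The point $s$ is at distance more than $K_t$ from $l$. Indeed, if $s$ is
in the site containing $l$, this is (G2) for that site. Otherwise it holds
because that site contains the closed $K_t$-neighbourhood of $l$. The same is
true of $r$. Since $s\notin[l,r]$, inequality \eqref{eq:high} gives
$\tau(s)\ge e^2F(s)>4F(s)>z$. Inactive bridges therefore contribute nothing,
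and equality follows.
\end{proof}

\subsection{Inserting the gadgets}

For a site $E=[a,a']$ in gap $i$, define the curves
\[
  \chi_E(s)=e^{a-1-s}+e^{s-a'-1},\qquad \psi_E=g_i+\eta\chi_E ,
\]
where $\eta>0$ is smaller than the minimum of $F$ over all sites. We have
$0<\chi_E\le2/e<1$ on $E$. By (L1), $\chi_E>1$ on every other site. For
$s\in E$ it follows that
\begin{equation}\label{eq:psi}
  F(s)<\psi_E(s)<2g_i(s)<1,\qquad
  \psi_E(s)<\psi_{E'}(s)\ \text{ for every site }E'\ne E .
\end{equation}
For the last inequality, compare $\chi_E$ with $\chi_{E'}$ if $E'$ lies in the
same gap. Otherwise $\psi_{E'}(s)>1$ by \eqref{eq:gap}.

Flatten the gadget of each site $E$ onto $\psi_E$, using a common
$\varepsilon>0$. There are finitely many curves and witnesses, and the
inequalities \eqref{eq:psi} are strict. For small $\varepsilon$, every
flattened witness $(s,z)$ of a site $E$ in gap $i$ therefore satisfies
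\begin{equation}\label{eq:witness}
  F(s)<z<2g_i(s),\qquad
  z<\varphi(s)\ \text{ for every flattened curve $\varphi$ of another site}.
\end{equation}
Write $D_E$ and $V_E$ for the demand and supply of the flattened gadget of
$E$. By (G1), $D_E\le V_E$ on the whole plane.

\subsection{Assembly}

The new gadget consists of the following data.
\begin{itemize}
\item Its curves are the frame curves and all flattened curves.
\item Its witnesses are all flattened witnesses.
\item Its starts are the starts of all right sites and $(2^T-1)\delta$ copies
of $s_-$.
\item Its ends are the ends of all left sites and $(2^T-1)\delta$ copies of
$s_+$.
\end{itemize}
The discarded breakpoints are exactly the pairs $(l,r)$ that define bridges.
Such a pair contributes
$\mathbf 1[l\le s]-\mathbf 1[r<s]=\mathbf 1[l\le s\le r]$ to $\sum_EV_E(s)$.
Together these pairs contribute $A(s)$. The demand and supply of the new
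gadget are therefore
\[
  D=D_0+\sum_ED_E,\qquad V=V_0+\sum_EV_E .
\]

\emph{Condition (G1).} This holds term by term, by Lemma~\ref{lem:frame} and
by (G1) for each site.

\emph{Condition (G2).} Let $(s,z)$ be a witness from the site $E$. Then
$D_E(s,z)=V_E(s)$. By Lemma~\ref{lem:frame} and \eqref{eq:witness},
$D_0(s,z)=V_0(s)$. For $E'\ne E$, we have $D_{E'}(s,z)=0$ by
\eqref{eq:witness}. Also $V_{E'}(s)=0$, because all breakpoints of $E'$ lie
strictly on one side of $s$. Hence $D(s,z)=V(s)$. As in the proof of
Lemma~\ref{lem:frame}, the point $s$ is at distance more than $K_t\ge K$ from
each breakpoint in the left or right site of a block of height $t$. It is at
distance at least $K+1$ from $s_\pm$.

\emph{Marked curves.} Marked curves of the sites stay marked. Each bridge is
active at the extra witness of the left site of its block, since that witness
lies to the right of $l$ and to the left of $r$. By Lemma~\ref{lem:frame}, the
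bridge is marked.

\emph{Counts.} There are $2^{T-t}$ blocks of height $t$, and their two sites
have multiplicity $2^{t-1}$. The left sites thus have total multiplicity
$T2^{T-1}$, and so do the right sites. The new gadget has
\[
  2^{T+1}\delta+T2^Tm\ \text{ red curves}
  \qquad\text{and at least}\qquad
  T2^{T-1}\delta+T2^Tn\ \text{ marked blue curves}.
\]
It has $(T2^{T-1}+2^T-1)\delta$ starts and equally many ends. Adding $\delta$
coincident pairs far from the witnesses raises this number to
$2^{T-1}(T+2)\delta$. Since $K$ was arbitrary, the stated triple is feasible.
\qed

\section{Proofs for Section~\ref{sec:further}}\label{app:further}

\begin{proof}[Proof of Corollary~\ref{cor:homogeneous}]
By the characterization of \citet{BHPS25}, it suffices to bound the worst-case
size of a shortest certificate. If $x_0=0$, every classifier predicts $+1$ and
the empty certificate suffices. Let $x_0\ne0$ in $\R^3$. Up to positive
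scaling, the contradicting classifiers form the plane $\ip w{x_0}=-1$ if
$y_0=+1$. They form the two planes $\ip w{x_0}=1$ and $\ip w{x_0}=0$ if
$y_0=-1$. On each plane, the mistake sets of a certificate form a
$(b+1)$-fold cover. Each example of a minimal certificate is essential on at
least one of the planes. Theorem~\ref{thm:upper}(a) gives the upper bound. The
map $x\mapsto(x,1)$ transfers the lower bound of Theorem~\ref{thm:main}.

In $\R^2$ the planes become lines. On each line, choose a tight point in every
essential member. Every essential member contains the first or the last of
these points, so a minimal certificate has size at most $4(b+1)$. A dataset of
$b+1$ copies of $(x_0,+1)$ with $x_0\ne0$ gives the lower bound $b+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erm}]
Every classifier agrees on $S$ with some $h_{w,1}$ or $h_{w,-1}$. On each of
these two parameter planes, the mistake sets form a $k$-fold cover whose tight
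points are optimal classifiers. Theorem~\ref{thm:upper}(a) gives the bound
$4k\log(8k)$.

Conversely, turn the $k$-fold cover of Theorem~\ref{thm:lower} into a dataset
by Lemma~\ref{lem:thicken} and \eqref{eq:mistake}. Add $k+1$ copies of
$(0,-1)$. A classifier that is positive at $0$ makes more than $k$ mistakes.
Every other classifier is some $h_{w,1}$, and its number of mistakes is the
depth of $w$. So the optimal error is $k$, and each essential member
corresponds to an example misclassified by an optimal classifier.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geometry}]
By separation, vectors $u_1,\dots,u_N\in\R^3$ have property (i) $k$-robustly
if and only if every $w\ne0$ satisfies $\ip w{u_i}>0$ for at least $k$
indices. For (ii) the same holds with $\ip w{u_i}\ge0$. Every $w\ne0$ has a
positive multiple on one of the six planes $w_j=\pm1$. Each member of a
minimal family is essential on one of these planes, so
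Theorem~\ref{thm:upper}(a) gives $N\le12k\log(8k)$.

For the lower bounds, take the cover of Theorem~\ref{thm:lower}. Let $P$
contain one tight point from each essential member, and apply
Lemma~\ref{lem:thicken}. Write the open thickened members as
$\{v\in\R^2:\ip{(v,1)}{u_i}>0\}$. The vectors $u_i$ satisfy the strict
condition for every $w$ with $w_3>0$. Add $k$ copies of each of the four
vectors $(\pm\varepsilon,0,-1)$ and $(0,\pm\varepsilon,-1)$. Every $w\ne0$
with $w_3\le0$ has positive inner product with one of the four. The enlarged
family thus has both (i) and (ii) $k$-robustly.

For small $\varepsilon>0$, the added vectors have negative inner product with
$(v,1)$ for all $v\in P$. Each such $(v,1)$ then has exactly $k$ positive
inner products and no zero ones. Every subfamily that has either property
$k$-robustly must therefore keep the vectors of all the original essential
members. Any minimal such subfamily has size at least $(k\log k)/14000$.

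For (iii), closed halfplanes have empty intersection $k$-robustly if and only
if their open complements form a $k$-fold cover. The claim follows from
Theorems~\ref{thm:upper}(a) and~\ref{thm:lower} and Lemma~\ref{lem:thicken}.
\end{proof}

\end{document}
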